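# Which Deterministic Samplers Are Gibbs Samplers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical Gibbs sampler of Neklyudov, Bondesan and Welling moves each coordinate at a rate inversely proportional to its conditional density. It looks like a very special measure-preserving ODE, and we determine how special it is. A smooth deterministic sampler on a torus becomes a dynamical Gibbs sampler after a change of variables if and only if, in some coordinates, one component of its velocity is everywhere positive. The equivalence is exact and keeps the time parametrization. In particular, every smooth sampler on a torus becomes a Gibbs sampler once a clock is appended. For speeds fixed in advance, we show that a nearly flat target can make the Gibbs flow in dimension $n\ge3$ reproduce any compactly supported sampler on $\mathbb R^{n-1}$, outside a set of arbitrarily small mass.

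## 1 Introduction

Markov chain Monte Carlo methods are often run in transformed coordinates: one changes variables, applies a standard algorithm, and maps the samples back (Parno & Marzouk, 2018). The Gibbs sampler is tied to the coordinate axes, so different coordinates give different samplers of the same distribution. One algorithm thus generates a whole family.

Neklyudov, Bondesan and Welling (2021) study samplers that follow an autonomous ODE. They describe all such samplers in terms of divergence-free vector fields, and they propose a particular one, the dynamical Gibbs sampler. In one dimension they show that there is no other. In higher dimensions the Gibbs field is heavily constrained. Each of its components preserves the target on its own, and the target determines all of them up to constants. It is therefore natural to ask which deterministic samplers belong to the family that Gibbs generates.

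This paper has two main results. The first answers the question on the torus in every dimension: the only requirement is that one variable can be made to advance monotonically. The second concerns speeds that are fixed beforehand, for instance as square roots of primes. The choice of target alone then makes the Gibbs flow carry out other samplers exactly, including Hamiltonian dynamics. Both proofs treat the target as a program, which applies a sequence of shears while one coordinate goes around its circle.

## 2 Deterministic Samplers up to a Change of Variables

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Smooth means $C^\infty$. A *target* is a smooth positive probability density on $\mathbb T^n$. A *sampler* is a pair $(p,v)$ of a target and a smooth vector field with $\operatorname{div}(pv)=0$.

**Definition 2.1** (Neklyudov et al., 2021). The dynamical Gibbs sampler $\mathrm{Gibbs}(p,c)$ with speeds $c\in(0,\infty)^n$ has velocity
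$$v_i(x)=\frac{c_i}{p(x_i\mid x_{\setminus i})}=\frac{c_i\,p(x_{\setminus i})}{p(x)},\qquad p(x_{\setminus i})=\int_{\mathbb T}p(x)\,dx_i .$$

**Definition 2.2.** Two samplers are *equivalent* if a diffeomorphism of $\mathbb T^n$ carries the distribution and the vector field of one to those of the other.

Equivalent samplers make exactly the same error at every time, for corresponding starting points and test functions.

A *section* is a closed hypersurface transverse to $v$ that meets every forward and every backward orbit. We call it *toral* if it is diffeomorphic to $\mathbb T^{n-1}$ and its first-return map is smoothly isotopic to the identity.

**Theorem 1** (Classification). *For a sampler $(p,v)$ on $\mathbb T^n$, $n\ge2$, the following are equivalent.*

*(a) It is equivalent to a dynamical Gibbs sampler.*

*(b) It is equivalent to a sampler whose last velocity component is everywhere positive.*

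*(c) It has a toral section.*

*For $n\le3$ they are also equivalent to:*

*(d) No flow-invariant probability measure $\nu$ has $\int v\,d\nu=0$.*

Some samplers fail these conditions even though they never stop. For example, $(\cos2\pi x_3,\sin2\pi x_3,0)$ with the uniform target violates (d). By (b), one auxiliary variable always removes the obstruction.

**Corollary 1** (Adding a clock). *Take any sampler on $\mathbb T^d$ and append an independent uniform coordinate moving at unit speed. The result is equivalent to a dynamical Gibbs sampler on $\mathbb T^{d+1}$.*

The speeds in Theorem 1 cannot be prescribed freely. A diffeomorphism $\Phi$ lifts to $x\mapsto Ax+\psi(x)$, with $A\in GL_n(\mathbb Z)$ and $\psi$ periodic. For invariant $\nu$ we have $\int D\psi\,v\,d\nu=0$, so
$$\int\Phi_*v\;d(\Phi_*\nu)=A\int v\,d\nu. \tag{1}$$
The Gibbs field has $\int pv\,dx=c$. Its speeds are thus the harmonic part of $pv$ in the Hodge decomposition, and an equivalence can change them only by an integer matrix. If we ask for simulation instead of equivalence, all speeds work.

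**Theorem 2** (Simulation at fixed speeds). *Let $n\ge3$, $c\in(0,\infty)^n$ and $\varepsilon\in(0,1)$. Let $\pi$ be a smooth positive probability density on $\mathbb R^{n-1}$, and $w$ a smooth compactly supported vector field with $\operatorname{div}(\pi w)=0$. Then there exist*

- *a target $p$ on $\mathbb T^n$ with $\sup|p-1|\le\varepsilon$,*
- *an open set $\Omega$, invariant under $\mathrm{Gibbs}(p,c)$, with $p(\Omega)\ge1-\varepsilon$,*
- *a smooth surjection $\Psi:\Omega\to\mathbb R^{n-1}$ that carries $p(\,\cdot\mid\Omega)$ to $\pi$,*

*such that $z(t)=\Psi(x(t))$ solves $\dot z=w(z)$ for every Gibbs trajectory $x(t)$ in $\Omega$. If all ratios $c_i/c_j$ are rational, one can take $p(\Omega)=1$.*

### 2.1 An Example: Hamiltonian Dynamics

Let $\pi\propto e^{-H}$ on $\mathbb R^{2m}$, where $H$ is smooth with compact sublevel sets. Let $w$ be the Hamiltonian vector field multiplied by a cutoff $\zeta(H)$ that equals one on $\{H\le E\}$. Theorem 2 gives a Gibbs sampler in $2m+1$ variables that reproduces, for all time, every Hamiltonian trajectory of energy at most $E$. These trajectories are the deterministic part of Hybrid Monte Carlo (Duane et al., 1987). The speeds may be square roots of primes, or all equal as in Suzuki (2013).

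## 3 Programming the Gibbs Flow

Put $d=n-1$, and write $\bar x=(x_1,\dots,x_d)$ for $x\in\mathbb R^n$. The $C^r$ norm is $\|\cdot\|_r$.

### 3.1 Return maps

A section $\Sigma$ carries a return map $R$, a return time $\tau>0$, and a *flux measure* $\mu=|\iota_v(p\,dx)|_\Sigma$, which $R$ preserves.

**Lemma 1.** *We have $\int\tau\,d\mu=1$. If a diffeomorphism between sections of two samplers matches $R$, $\tau$ and $\mu$, then the samplers are equivalent.*

*Proof.* Let $\varphi^t$ be the flow. The map $(y,t)\mapsto\varphi^t(y)$ identifies $\mathbb T^n$ with the quotient of $\Sigma\times\mathbb R$ by $(y,t)\mapsto(R(y),t-\tau(y))$. It pulls $v$ back to $\partial_t$ and, by invariance, $p\,dx$ back to $\mu\otimes dt$. A fundamental domain is $\{0\le t<\tau(y)\}$. ∎

Our task is therefore to design a target with a prescribed return map and return time.

### 3.2 From shears to targets

We regard $k\in\mathbb Z^d$ as a vector of $\mathbb Z^n$ with $k_n=0$, and set $E_k(y)=e^{2\pi\mathrm i\,k\cdot y}$ and $|k|=\max_j|k_j|$. Functions on $\mathbb T^d$ are regarded as functions on $\mathbb R^n$ that do not depend on $y_n$. Fix an integer $L\ge1$.

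**Definition 3.1.** For $1\le i\le n$, a frequency $k\in\mathbb Z^d$ is *$i$-admissible* if

1. for $j\le d$, we have $k_j=0$ exactly when $j=i$;
2. $|k_l|>L\sum_{j\ne l}|k_j|$ for some $l$.

A *shear* in direction $i$ is a map $y\mapsto y+h(y)e_i$ of $\mathbb R^n$, where $h\in C^\infty(\mathbb T^d,\mathbb R)$ has only $i$-admissible frequencies. It is *spatial* if $i\le d$ and a *delay* if $i=n$. It is *elementary*, with amplitude $a$ and frequency $k$, if $h=a\cos(2\pi k\cdot y+\omega)$.

Since $h$ does not depend on $y_i$, the inverse of a shear is the shear with $-h$.

Let $\mathcal C_L$ be the set of speeds with $c_n=1$ and $1\le c_j\le Lc_i$ for all $i,j\le d$. Put $c_{\min}=\min_{i\le d}c_i$. For $c\in\mathcal C_L$ and admissible $k$,
$$|k\cdot c|\ \ge\ c_l\Big(|k_l|-L\sum_{j\ne l}|k_j|\Big)\ \ge\ c_{\min}\ \ge\ 1. \tag{2}$$

Take a finite or infinite sequence of shears $S_j=\mathrm{id}+h_je_{i_j}$. Choose disjoint open intervals $I_1,I_2,\ldots\subset(0,1)$, ordered from left to right, and functions $\chi_j\in C_c^\infty(I_j)$ of integral one. For $c\in\mathcal C_L$ define
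$$\alpha_j(y,s)=\sum_k\hat h_j(k)E_k(y)\Big(\chi_j(s)+\frac{\chi_j''(s)}{(2\pi k\cdot c)^2}\Big),$$
$$p(x)=1+\sum_j\frac1{c_{i_j}}\,\alpha_j(\bar x-x_n\bar c,\;x_n),\qquad 0\le x_n\le1. \tag{3}$$
Each term vanishes near $x_n=0$ and $x_n=1$, so it is a smooth function on $\mathbb T^n$. For fixed $h_j$ and $\chi_j$, inequality (2) gives the uniform estimate
$$\alpha_j=h_j\chi_j+O(c_{\min}^{-2}). \tag{4}$$

**Lemma 2** (Running a program). *Suppose that $\sum_j\|\alpha_j\|_r<\infty$ for all $r$ and that $p>0$. Write the product $\cdots\circ S_2\circ S_1$, a pointwise limit if the sequence is infinite, as $\mathrm{id}+(u,f)$ with $u:\mathbb T^d\to\mathbb R^d$ and $f:\mathbb T^d\to\mathbb R$. Then $p$ is a target. For $\mathrm{Gibbs}(p,c)$, the section $\{x_n=0\}$ has Lebesgue flux measure, and*
$$R(y)=y+u(y)+\bar c,\qquad \tau=1+f+\sum_{i\le d}\frac{u_i}{c_i}.$$

*Proof.* Integrate the $j$-th term of (3) over $x_i$.

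- If $i\le d$ and $i\neq i_j$, the result is zero, since all its frequencies have $k_i\ne0$.
- If $i=i_j\le d$, the term is unchanged.
- If $i=n$, the result is zero, since two integrations by parts give, with $\nu=k\cdot c$,
$$\int_0^1e^{-2\pi\mathrm i\nu s}\Big(\chi_j(s)+\frac{\chi_j''(s)}{(2\pi\nu)^2}\Big)ds=0.$$

Thus $p$ has integral one, and the Gibbs field satisfies
$$pv_n=1,\qquad pv_i=c_i+\sum_{j:\,i_j=i}\alpha_j\quad(i\le d).$$
The first identity shows that the flux measure is Lebesgue.

Use $s=x_n$ as the independent variable, so that $dx_i/ds=pv_i$ and $dt/ds=p$. Along a lifted trajectory put
$$y_i=x_i-c_is\quad(i\le d),\qquad y_n=t-s-\sum_{i\le d}\frac{y_i}{c_i}.$$
Then, for every $i\le n$,
$$\frac{dy_i}{ds}=\sum_{j:\,i_j=i}\alpha_j(y,s).$$
For $i=n$ this holds because the spatial terms of $p-1$ cancel against the derivative of $\sum_{i\le d}y_i/c_i$.

During $I_j$ only $y_{i_j}$ moves, and $\alpha_j$ does not depend on it. Since $\int\alpha_j(y,s)\,ds=h_j(y)$, crossing $I_j$ applies $S_j$. Nothing moves outside the intervals, so by continuity $y(1)=y(0)+(u,f)(y(0))$. Returning to the variables $x$ and $t$ gives the formulas. ∎

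### 3.3 2D case

For $d=1$, every nonzero frequency is $2$-admissible. Let $\rho\in\mathbb R$, and let $\tau>0$ be smooth with mean one. Choose $\theta\in(0,1)$ with $\tau\ge1-\theta$. Use a single delay with $h=\tau-1$, a function $0\le\chi\le\theta^{-1/2}$ on $(0,1)$, and $c=(\rho+N,1)$ for a large integer $N$. By (4),
$$p\ge1-\theta^{1/2}-O(N^{-2})>0.$$
Lemma 2 gives a Gibbs sampler with Lebesgue flux measure, return map $y\mapsto y+\rho$, and return time $\tau$.

## 4 Prescribing the Return Map and the Return Time

Now let $d\ge2$. Two difficulties appear. The program must produce the return map exactly, because any error can change the long-run behavior. Its delays must also leave $p$ positive, and unlike the spatial terms in (3), they are not damped by large speeds.

### 4.1 Exact factorization

Let $\mathcal D$ consist of the maps $\mathrm{id}+U$ of $\mathbb R^n$, where $U=(u,f):\mathbb T^d\to\mathbb R^d\times\mathbb R$ is smooth with mean zero and $y\mapsto y+u(y)$ is a volume-preserving diffeomorphism of $\mathbb T^d$. With the $C^\infty$ topology on $U$, this is a topological group, and it contains all shears.

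**Proposition 1.** *For every $\eta>0$ there is an open neighborhood $\mathcal U$ of the identity in $\mathcal D$ with the following property. For each $G\in\mathcal U$ there are elementary shears $S_j$, with amplitudes $a_j$ and frequencies $k^{(j)}$, such that*
$$|a_j|\le\eta j^{-6},\qquad \sup_j|a_j|\,\big(j+|k^{(j)}|\big)^b<\infty\quad\text{for every }b, \tag{5}$$
*and $S_J\circ\cdots\circ S_1\to G$ uniformly, and in $C^\infty$ along a subsequence. If $G$ has $f=0$, all the shears can be taken spatial.*

The proof is in Appendix A.

We identify an element of $\mathcal D$ with $f=0$ with the map $g=\mathrm{id}+u$ of $\mathbb R^d$. Let $\mathcal D_0$ be the path component of the identity in the subgroup $\{f=0\}$. Let $\Gamma$ be the group of finite products of spatial shears.

**Lemma 3.** *The $C^\infty$ closure of $\Gamma$ contains $\mathcal D_0$.*

*Proof.* The closure is a subgroup of $\{f=0\}$. By Proposition 1 it contains a neighborhood of the identity there, so it is both open and closed. ∎

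### 4.2 Positivity

The next lemma builds any positive return time from delays whose negative parts have total size less than one.

**Lemma 4.** *Let $\theta\in(0,1)$, and let $\tau\ge1-\theta$ be smooth with mean one. Then $\tau-1$ is a $C^\infty$ limit of finite sums $\sum_j\theta_j\,h_j\circ g_j$, where $\theta_j>0$, $\sum_j\theta_j=\theta$, $g_j\in\Gamma$, and each $h_j\ge-1$ is smooth with only $n$-admissible frequencies.*

*Proof.* Let $\mathcal K$ be the convex hull of the probability densities $(1+h)\circ g$, with $h$ and $g$ as in the statement. It is invariant under $\Gamma$. It is also invariant under translations, because translations preserve the conditions on $h$ and normalize $\Gamma$. It suffices to show that the probability density $\sigma=1+(\tau-1)/\theta$ lies in the $C^\infty$ closure of $\mathcal K$.

We first show that the weak closure of $\mathcal K$ contains the point mass $\delta_0$. Let $k=(1,\dots,1,Ld)\in\mathbb Z^d$. All its nonzero multiples are $n$-admissible, so the Fejér kernels $F_M(k\cdot y)$ belong to $\mathcal K$. In the unimodular coordinates $z=(k\cdot y,y_2,\dots,y_d)$, they converge weakly to the uniform measure on $\{z_1=0\}$.

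Consider the vector field
$$\dot z_1=\sin(2\pi z_1)\sum_{j=2}^d\cos(2\pi z_j),\qquad \dot z_j=-\cos(2\pi z_1)\sin(2\pi z_j)\quad(2\le j\le d).$$
It has zero divergence and zero mean, so its flow lies in $\mathcal D_0$. By Lemma 3, this flow preserves the weak closure of $\mathcal K$. It also preserves $\{z_1=0\}$, and almost every point of that subtorus converges to $0$. Hence there are $\kappa_m\in\mathcal K$ converging weakly to $\delta_0$.

It follows that $\sigma*\kappa_m\to\sigma$ in $C^\infty$. Each $\sigma*\kappa_m=\int\kappa_m(\cdot-z)\sigma(z)\,dz$ is a $C^\infty$ limit of convex combinations of translates of $\kappa_m$, and these belong to $\mathcal K$. ∎

### 4.3 General case

**Proposition 2.** *Let $d\ge2$ and $g\in\mathcal D_0$, and let $\tau>0$ be smooth with mean one. There are a number $c_*$ and a neighborhood $\mathcal N$ of $g$ in $\mathcal D_0$ with the following property. For each $\tilde g\in\mathcal N$ and each $c\in\mathcal C_L$ with $c_{\min}\ge c_*$, there is a target $p$ for which the section $\{x_n=0\}$ of $\mathrm{Gibbs}(p,c)$ has Lebesgue flux measure, return map $\tilde g+\bar c$ and return time $\tau$.*

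*If $\tau\equiv1$ and $\varepsilon>0$ is given in advance, we can also arrange $\sup|p-1|\le\varepsilon$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and fix $\theta\in(0,1)$ with $\tau\ge1-\theta$. The program has a finite part, run during $(0,\theta^{1/4})$, followed by an infinite correction, run during $(\theta^{1/4},1)$.

*Reserving room for the correction.* Divide $(\theta^{1/4},1)$ into consecutive intervals of length proportional to $j^{-2}$. On each use a rescaled copy of one bump function, so that $\|\chi_j\|_r\le C_rj^{2r+2}$. For elementary shears and any $c\in\mathcal C_L$, inequality (2) gives
$$\|\alpha_j\|_0\le Cj^6|a_j|,\qquad \|\alpha_j\|_r\le C_r|a_j|\big(j+|k^{(j)}|\big)^{2r+6}.$$
Choose $\eta=\varepsilon/C$ and take $\mathcal U$ from Proposition 1. By (5), every element of $\mathcal U$ has a program on these intervals with $\sum_j\|\alpha_j\|_r<\infty$ for all $r$. The intervals are disjoint, so $|p-1|\le\varepsilon$ on them.

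*The finite part.* Write $g=\mathrm{id}+u$ and $G=\mathrm{id}+(u,\tau-1)$. For $g_j\in\Gamma$,
$$g_j^{-1}\circ(\mathrm{id}+\theta_jh_je_n)\circ g_j=\mathrm{id}+\theta_j(h_j\circ g_j)e_n .$$
Compose such maps as supplied by Lemma 4, and then apply an element of $\Gamma$ close to $g$, supplied by Lemma 3. This gives a finite product of shears $G_*$ as close to $G$ as we wish. Fix one with $G\circ G_*^{-1}\in\mathcal U$.

Give the delay $\theta_jh_j$ an interval of length $\theta_j\theta^{-1/2}$ and a bump function $0\le\chi_j\le\theta^{1/4}/\theta_j$. Such a function of integral one exists because $\theta^{-1/4}>1$. These intervals have total length $\theta^{1/2}<\theta^{1/4}$, which leaves room for the finitely many spatial shears. None of these choices depends on $c$.

By (4), on the delay intervals we have
$$p\ge1-\theta^{1/4}-O(c_{\min}^{-2}),$$
and on the spatial intervals $p=1+O(c_{\min}^{-1})$. Thus $p>0$ for large $c_{\min}$. If $\tau\equiv1$, the finite part needs no delays, and $|p-1|\le\varepsilon$ for large $c_{\min}$.

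*The correction.* For $\tilde g=\mathrm{id}+\tilde u$ put
$$\tilde G=\mathrm{id}+\Big(\tilde u,\ \tau-1-\sum_{i\le d}\frac{\tilde u_i}{c_i}\Big)\in\mathcal D .$$
As $\tilde g\to g$ and $c_{\min}\to\infty$, we have $\tilde G\to G$. So $\tilde G\circ G_*^{-1}\in\mathcal U$ once $\mathcal N$ is small and $c_*$ is large. Append its program to the finite part. The total product is $\tilde G$, and Lemma 2 finishes the proof. ∎

## 5 Classification of Gibbs Samplers

### 5.1 Background

We use three classical results.

- **Moser (1965).** Two smooth positive densities of equal mass on a closed connected manifold are related by a diffeomorphism. It can be chosen to depend continuously on the densities and to be the identity when they agree. Consequently, a volume-preserving diffeomorphism that is isotopic to the identity is isotopic to it through volume-preserving diffeomorphisms.
- **Greene & Shiohama (1979).** Two smooth positive densities of equal finite mass on $\mathbb R^d$ are related by a diffeomorphism.
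- **Earle & Eells (1969).** A diffeomorphism of $\mathbb T^2$ that acts trivially on the fundamental group is smoothly isotopic to the identity. For the circle this is elementary.

### 5.2 Proof of Theorem 1

A Gibbs field has positive components, so (a) implies (b).

If $v_n>0$, then $\{x_n=0\}$ is a section. Following the flow from level $0$ to level $s\in[0,1]$ gives an isotopy from the identity to its return map. Equivalences preserve toral sections, so (b) implies (c).

*(c) implies (a).* Multiplying a Gibbs field by a positive constant only rescales its speeds. We may therefore assume that the flux measure of the section has mass one. By Moser's theorem, identify the section with $\mathbb T^d$ so that this measure is Lebesgue. Then $\tau$ has mean one by Lemma 1, and $R$ is isotopic to the identity through volume-preserving maps. Lift the isotopy to $\mathbb R^d$ and subtract the mean displacement at each time. This shows that $R=g+\rho$, with $g\in\mathcal D_0$ and $\rho\in\mathbb R^d$. For $d=1$ it simply says that $R$ is a rotation.

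Take $L=2$ and $c=(\rho_1+N,\dots,\rho_d+N,1)$ for a large integer $N$. Then $c\in\mathcal C_L$, and $g+\bar c=R$ as maps of $\mathbb T^d$. Proposition 2, or Section 3.3 when $d=1$, gives a Gibbs sampler with the same return map, return time and flux measure. Lemma 1 gives the equivalence.

*(a) implies (d).* A Gibbs field has nonzero mean under every probability measure. Now apply (1).

*(d) implies (c) for $n\le3$.* We follow the argument of Schwartzman (1957). The mean velocities of invariant measures form a compact convex set that misses $0$. So there is a primitive $m\in\mathbb Z^n$ with $m\cdot\int v\,d\nu>0$ for all invariant $\nu$. For some $T>0$,
$$\frac1T\int_0^Tm\cdot v(\varphi^t(x))\,dt>0\quad\text{for all }x,$$
since otherwise a limit of empirical measures would be an invariant measure violating the previous inequality.

Using the lifted flow, define $\vartheta(x)=\frac1T\int_0^Tm\cdot\varphi^t(x)\,dt \bmod 1$. Its derivative along $v$ is the positive quantity above. Hence $\vartheta:\mathbb T^n\to\mathbb T$ is a fibration, and its fiber $\Sigma$ is a section.

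The map $\vartheta$ induces the surjection $m:\mathbb Z^n\to\mathbb Z$ on fundamental groups. By the homotopy exact sequence, $\Sigma$ is connected and $\pi_1(\Sigma)$ maps isomorphically onto $\ker m\cong\mathbb Z^{n-1}$. So $\Sigma$ is a circle or a two-torus. The return map is homotopic in $\mathbb T^n$ to the inclusion of $\Sigma$, so it acts trivially on $\pi_1(\Sigma)$. It is therefore isotopic to the identity. ∎

### 5.3 Proof of Theorem 2

Dividing $c$ and $w$ by $c_n$, we may assume $c_n=1$. Choose $\delta>0$ so that $Q=(\delta,1-\delta)^d$ has volume at least $1-\varepsilon$. By the Greene–Shiohama theorem, identify $(\mathbb R^d,\pi)$ with $Q$ and its uniform distribution. Then $w$ is divergence-free and compactly supported in $Q$. It has mean zero, because $w_i=\operatorname{div}(y_iw)$. Extend it by zero to $\mathbb T^d$.

We use the complement of $Q$ to adjust the mean velocity. Let $\beta\in C^\infty(\mathbb T)$ have integral one and support in $(-\delta,\delta)$. For $\rho\in\mathbb R^d$ put
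$$w_\rho=w+\sum_{i=1}^d\rho_i\,\beta(y_{i+1})\,e_i,$$
with indices taken modulo $d$. This field is divergence-free, has mean $\rho$, and equals $w$ on $Q$. In particular it leaves $Q$ invariant. Its lifted time-one map is $g_\rho+\rho$, where $g_\rho\in\mathcal D_0$ and $g_\rho\to g_0$ as $\rho\to0$.

By Dirichlet's approximation theorem, there are integers $M\to\infty$ with $M\bar c\equiv\rho_M\pmod{\mathbb Z^d}$ and $\rho_M\to0$. Take $L\ge\max_{i,j\le d}c_i/c_j$, and apply Proposition 2 to $g_0$ and $\tau\equiv1$. For a large such $M$, we obtain a target $\tilde p$ with $|\tilde p-1|\le\varepsilon$ such that $\mathrm{Gibbs}(\tilde p,(M\bar c,1))$ has Lebesgue flux measure, return map $g_{\rho_M}+\rho_M$ and return time one. By Lemma 1, a diffeomorphism $\Phi$ carries this sampler to the field $(w_{\rho_M},1)$ with the uniform target.

It remains to restore the speeds. Let $\varpi(x)=(M\bar x,x_n)$ and $p=\tilde p\circ\varpi$. The covering $\varpi$ carries $p$ to $\tilde p$. Each conditional density of $p$ is the corresponding conditional density of $\tilde p$ composed with $\varpi$. Hence $\varpi$ maps trajectories of $\mathrm{Gibbs}(p,c)$ to trajectories of $\mathrm{Gibbs}(\tilde p,(M\bar c,1))$.

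Let $\Psi$ be the first $d$ components of $\Phi\circ\varpi$. It carries $p$ to Lebesgue measure and the Gibbs flow to the flow of $w_{\rho_M}$. Its restriction to $\Omega=\Psi^{-1}(Q)$ has the stated properties. If $\bar c$ is rational, we can take $\rho_M=0$, omit $\beta$, and use $Q=(0,1)^d$. ∎

### 5.4 Ergodicity

Known examples from ergodic theory now transfer to Gibbs samplers.

Furstenberg (1961) constructed a smooth map $(y_1,y_2)\mapsto(y_1+\rho,y_2+\psi(y_1))$ of $\mathbb T^2$, with $\psi$ real-valued, that is minimal but not ergodic for area. By Proposition 2, it is the return map of a three-variable Gibbs sampler. All trajectories of that sampler are dense, yet it is not ergodic.

Fayad (2002) constructed an analytic mixing reparametrization of a linear flow on $\mathbb T^3$. By Theorem 1, some three-variable Gibbs sampler is therefore mixing.

Finally, Theorem 2 with $w=0$ gives $n-1$ conserved quantities on $\Omega$, whatever the speeds. The uniform target, in contrast, is ergodic for rationally independent speeds. So for $n\ge3$ ergodicity does depend on the target, contrary to a conjecture of Neklyudov et al. (2021).

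## 6 Related Work

The closest works are Neklyudov et al. (2021), Suzuki (2013, 2015), and Berger & Turaev (2022).

Neklyudov et al. (2021) introduce the sampler with general speeds, building on the billiard dynamics of Suzuki (2013). They show that every one-dimensional sampler is of Gibbs form, and that a two-dimensional Gibbs flow is a time change of a linear flow. Suzuki (2015) obtains the latter reduction for two binary variables. Theorem 1 gives the converse in two dimensions and the classification in all dimensions. Their Appendix B.1 presents the Gibbs form as having no harmonic part. The potential written there is not periodic, which explains the difference from Section 2.

Generating maps by commutators of shears goes back to Andersén (1990) in the holomorphic setting. Turaev (2003) and Berger & Turaev (2022) prove that shears generate dense groups of Hamiltonian maps, and our Lemma 5 is a constrained version of the Fourier bracket computation in the latter paper. Zhu et al. (2021) prove $L^p$ approximation by measure-preserving coupling layers. Kazandjian et al. (2025), Agrachev & Kazandjian (2026) and DeTurck (2026) obtain further density and approximate controllability results.

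Approximation does not give a conjugacy. Our argument needs an exact product that decays fast enough to be run by one smooth vector field. Its shears must also come from the marginals of a single positive density, and they must produce a given return time. Exact results for general diffeomorphisms, with other generators and no volume constraint, are due to Agrachev & Caponigro (2009) and Berger et al. (2022).

The iteration in Appendix A combines the smoothing of the Nash–Moser method (Hamilton, 1982) with error correction by commutators, as in the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006). Tao (2017) asks which flows embed in a structured family of ODEs, in his case potential wells. That question is similar in spirit to ours, but it allows the dimension to grow freely.

## 7 Conclusion

Up to a change of variables, the dynamical Gibbs samplers on a torus are exactly the deterministic samplers with a monotone coordinate. Any coordinate-free guarantee valid for all Gibbs samplers must therefore hold for this entire class. Stronger guarantees have to use information about the target or its relation to the speeds. By Theorem 2, uniform closeness to the flat density is not enough.

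Our results concern smooth positive densities, and the targets we construct can have large derivatives. Several questions remain. Which vectors allowed by (1) occur as the speeds of a given sampler? Does Theorem 1 hold for analytic samplers with an analytic change of variables? Which piecewise affine maps are return maps of the algorithm on discrete state spaces?

## A Proof of the Exact Factorization

Throughout, $d\ge2$. Constants $C$ depend only on $d$ and $L$, and on any further quantities shown as subscripts. We use the standard interpolation and composition inequalities (Hamilton, 1982, §II.2):
$$\|U\|_s\le C_r\|U\|_0^{1-s/r}\|U\|_r^{s/r}\quad(0\le s\le r), \tag{6}$$
$$\|U\circ(\mathrm{id}+V)\|_r\le C_r\big(\|U\|_r+\|U\|_1\|V\|_r\big)\quad\text{if }\|V\|_1\le C. \tag{7}$$

### A.1 Brackets

A *letter* is a vector field $A=\cos(2\pi k\cdot y+\omega)e_i$ with $k$ $i$-admissible. Its time-$\delta$ flow is the elementary shear $\mathrm{id}+\delta A$. A *bracket* of length $1$, $2$ or $3$ is a field $A$, $[A,B]$ or $[[A,B],A']$ made of letters, where $[A,B]=DB\,A-DA\,B$.

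**Lemma 5.** *Let $k\in\mathbb Z^d\setminus\{0\}$ and $\xi\in\mathbb C^n$ satisfy $k\cdot\xi=0$. Then $\operatorname{Re}(E_k\xi)$ is a linear combination of at most $C$ brackets, with coefficients in $[0,C|\xi|]$, whose letters have frequencies at most $C|k|$. If $\xi_n=0$, only spatial letters are needed.*

*Proof.* Choose $i$ with $k_i\ne0$. Then
$$\xi=\sum_{j\ne i}\frac{\xi_j}{k_i}\,(k_ie_j-k_je_i),$$
and we treat each $j$ separately. We use the identity
$$[E_q\zeta,\;E_{k-q}\zeta']=2\pi\mathrm i\,E_k\big(((k-q)\cdot\zeta)\,\zeta'-(q\cdot\zeta')\,\zeta\big).$$

In each case below, some entries $q_m$ of $q\in\mathbb Z^d$ are set equal to $0$ or $k_m$, and the others are *free*. If there are free entries, we put $q_l=(3Ld+2)|k|$ for one of them and $q_m=2|k|$ for the rest. Then $q$ and $k-q$ are nonzero in all free entries, and both satisfy condition 2 of Definition 3.1.

*Case 1: $j=n$.* Set $q_i=0$ and leave the other entries free. Then $q$ is $i$-admissible, $k-q$ is $n$-admissible, and
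$$[E_qe_i,E_{k-q}e_n]=2\pi\mathrm i\,E_k\,k_ie_n.$$

*Case 2: $j\le d$ and $k_j\ne0$.* Set $q_i=0$ and $q_j=k_j$, and leave the other entries free. Then $q$ is $i$-admissible and $k-q$ is $j$-admissible. (If $d=2$, each has a single nonzero entry, so condition 2 is automatic.) Moreover,
$$[E_qe_i,E_{k-q}e_j]=2\pi\mathrm i\,E_k(k_ie_j-k_je_i).$$

*Case 3: $j\le d$ and $k_j=0$.* Here the term to be produced is $\xi_jE_ke_j$. If $d=2$, then $k$ is already $j$-admissible. Otherwise set $q_j=0$ and leave the other entries free, with $l\notin\{i,j\}$. After increasing $q_l$ by one if necessary, the integer $\Delta=q_ik_l-q_lk_i$ is nonzero. The frequency $k-q$ is $j$-admissible, and
$$[E_q(q_ie_l-q_le_i),\;E_{k-q}e_j]=2\pi\mathrm i\,\Delta\,E_ke_j.$$
Since $q_i,q_l\ne0$, Case 2 applies to the first entry of this bracket.

In all cases we divide only by $2\pi\mathrm i$ and by nonzero integers, so the coefficients are at most $C|\xi|$. Expand the exponentials into sines and cosines and take real parts. A negative sign is absorbed into the phase of one letter. ∎

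### A.2 One correction

**Lemma 6.** *Let $G=\mathrm{id}+U\in\mathcal D$ and $K\ge2$, and suppose $\epsilon:=\|U\|_1\le K^{-3(d+1)}$. There is a product $H$ of at most $CK^d$ elementary shears, with frequencies at most $CK$ and amplitudes at most $C\epsilon^{1/3}$, such that $G\circ H=\mathrm{id}+U'$ satisfies, for all integers $r>d$,*
$$\|U'\|_0\le CK^{d+3}\epsilon^{4/3}+C_rK^{d-r}\|U\|_r, \tag{8}$$
$$\|U'\|_r\le C_r\big(K^{r-1}+\|U\|_r\big). \tag{9}$$
*If $G$ has $f=0$, the shears are spatial.*

*Proof.* Let $\Pi_k$ be the orthogonal projection onto $k^\perp$, and put
$$P=\sum_{0<|k|\le K}E_k\,\Pi_k\hat U(k).$$
From $\det(I+Du)=1$ we get $|\operatorname{div}u|\le C\epsilon^2$. Hence $|\hat U(k)-\Pi_k\hat U(k)|\le C\epsilon^2$. Since $U$ has mean zero,
$$\|U-P\|_0\le CK^d\epsilon^2+C_rK^{d-r}\|U\|_r. \tag{10}$$

The field $P$ is real. By Lemma 5, $-P=\sum_{m=1}^M\beta_mW_m$, where $M\le CK^d$, $0\le\beta_m\le C\epsilon$, and the $W_m$ are brackets of letters with frequencies at most $CK$. In particular, $\|W_m\|_0\le CK^2$ and $\|W_m\|_1\le CK^3$. If $f=0$, then $P_n=0$ and all the letters are spatial.

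Suppose $W_m$ has length $\ell$, and put $\delta=\beta_m^{1/\ell}\le C\epsilon^{1/3}$. Form $H_m$ from $W_m$ by replacing each letter with its time-$\delta$ flow, and each Lie bracket with the group commutator $(X,Y)\mapsto Y^{-1}X^{-1}YX$. This is a product of at most ten shears, and
$$H_m=\mathrm{id}+\delta^\ell W_m+O(\delta^{\ell+1}K^\ell)=\mathrm{id}+\beta_mW_m+O(\epsilon^{4/3}K^3).$$
To check the dependence on $K$, pass to the variable $z=Ky$. There each shear is the time-$\delta K$ flow of a field whose $C^r$ norm is at most $C_r$, and $\delta K\le C$. The usual Taylor expansion of a commutator has remainder $O((\delta K)^{\ell+1})$. Dividing by $K$ gives the claim.

Let $H=H_M\circ\cdots\circ H_1=\mathrm{id}+V$. Each $H_m$ moves points by at most $C\epsilon K^2$, so every partial product moves them by at most $C\epsilon K^{d+2}$. Comparing the value of each $W_m$ at the current point with its value at the starting point gives
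$$\|V+P\|_0\le CK^d\big(\epsilon^{4/3}K^3+\epsilon K^3\cdot\epsilon K^{d+2}\big)\le CK^{d+3}\epsilon^{4/3}.$$
Also $\|U\circ H-U\|_0\le C\epsilon^2K^{d+2}$. These bounds, together with (10) and
$$U'=(V+P)+(U-P)+(U\circ H-U),$$
prove (8).

In the variable $z$, the map $H$ is a concatenation of flows of fields with $C^r$ norm at most $C_r$. Their total duration is at most $CK^{d+1}\epsilon^{1/3}\le C$. Gronwall's inequality, applied to the variational equations, bounds the $C^r$ norm of the displacement by $C_r$. In the variable $y$ this gives $\|V\|_r\le C_rK^{r-1}$ for $r\ge1$. Now (9) follows from (7) and $U'=V+U\circ H$. ∎

### A.3 Iteration

*Proof of Proposition 1.* Put $b_0=20(d+3)$. In the setting of Lemma 6, suppose that
$$\|U\|_1\le BK^{-b},\qquad\|U\|_r\le BK^{5r/6}$$
for some $B\geq 1$, some $b\ge b_0$ and some integer $r\ge12b$. Then (8) gives $\|U'\|_0\le C_{r,B}K^{d+3-4b/3}$. By (9) and (6),
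$$\|U'\|_r\le C_{r,B}K^{r-1},\qquad \|U'\|_1\le C_{r,B}K^{d+5-4b/3}\le C_{r,B}K^{-5b/4}, \tag{11}$$
where the last step uses $d+5\le b/12$.

*Construction.* Let $r_0=12b_0$. For a large $K_0$, put $K_{m+1}=K_m^{6/5}$ and
$$\mathcal U=\{\mathrm{id}+U\in\mathcal D:\ \|U\|_{r_0}<K_0^{-b_0}\}.$$
Starting from $G_0=G\in\mathcal U$, apply Lemma 6 with $K=K_m$ to define $G_{m+1}=G_m\circ H^{(m)}$. Write $G_m=\mathrm{id}+U_m$. Note that $K_m^{r}=K_{m+1}^{5r/6}$ and $K_m^{-5b/4}=K_{m+1}^{-25b/24}$. If $K_0$ is large enough to absorb the constants, induction using (11) with $B=1$ gives
$$\|U_m\|_1\le K_m^{-b_0},\qquad\|U_m\|_{r_0}\le K_m^{5r_0/6}\quad\text{for all }m. \tag{12}$$
In particular, Lemma 6 applies at every step.

*Rapid decay.* Fix any $r>d$. By (9), the numbers $z_m=K_m^{-5r/6}\|U_m\|_r$ satisfy
$$z_{m+1}\le C_r\big(1+K_m^{-r/6}z_m\big),$$
so they are bounded. Hence (11) shows that, for any $b\ge b_0$, the estimate $\|U_m\|_1=O(K_m^{-b})$ implies the same estimate with exponent $25b/24$. Starting from (12), we obtain
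$$\|U_m\|_1=O(K_m^{-b})\quad\text{for every }b. \tag{13}$$
The higher norms grow at most polynomially in $K_m$, so (6) gives $U_m\to0$ in $C^\infty$. Therefore
$$(H^{(m)})^{-1}\circ\cdots\circ(H^{(0)})^{-1}=G_{m+1}^{-1}\circ G\longrightarrow G\quad\text{in }C^\infty .$$

*The sequence of shears.* List the shears of $(H^{(0)})^{-1},(H^{(1)})^{-1},\dots$ in the order in which they act, allowing amplitude zero. If $S_j$ comes from step $m$, then
$$j\le C\sum_{l\le m}K_l^d\le CK_m^d,\qquad|k^{(j)}|\le CK_m,\qquad|a_j|\le C\|U_m\|_1^{1/3}.$$
By (12), $j^6|a_j|\le CK_m^{6d-b_0/3}\le C/K_0$, which is at most $\eta$ for large $K_0$. By (13), the second condition in (5) holds. Since $\sum_j|a_j|<\infty$, the full sequence of partial products converges uniformly, and its limit is $G$. If $G$ has $f=0$, then so does every $G_m$, and all the shears are spatial. ∎
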